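# Facets with superexponential gaps, and the cost of separation, for the max-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap inequalities for the cut polytope on $n$ vertices, with coefficient vectors normalized to be primitive. We show that (i) for every $\varepsilon>0$ and all large $n$, each positive integer up to $n^{(1/2-\varepsilon)n}$ is the gap of a facet-defining gap inequality, whereas no integer above $n^{n/2}$ is; (ii) the largest entry in the vector of such an inequality is $n^{(1/2+o(1))n}$; (iii) up to a factor polynomial in the input size, separation can be done in time $2^{n^2}$ but, under the Exponential Time Hypothesis, not in time $2^{o(n^2/\log n)}$.

*Keywords:* Max-cut problem, Cut polytope, Facets, Computational complexity

## 1. Introduction

The *max-cut* problem asks for a bipartition of the vertices of a weighted graph that maximizes the weight of the edges running between the two sides. Its polyhedral theory is extensive [7]. Many of the known cutting planes belong to a single family, the *gap* inequalities of Laurent and Poljak [14]. Each member is specified by an integer vector, and its right-hand side depends on an integer called the gap of that vector.

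Galli, Kaparis and Letchford [8] gave evidence that this family is complicated. Assuming $\mathcal{NP}\ne\text{Co}\,\mathcal{NP}$, they showed that the inequalities of gap 1 do not imply the rest, and that vectors of polynomially bounded norm do not suffice. They also gave a doubly exponential separation algorithm.

We remove the assumption from the first two results and determine the true order of growth. The gaps and entries needed for *facets* reach $n^{(1/2+o(1))n}$ and no further, and every gap up to $n^{(1/2-o(1))n}$ occurs. In particular, the conjecture in [14] that facets always have gap 1 is false. For separation, we give upper and lower bounds whose exponents differ by a factor $O(\log n)$. Only this lower bound uses a complexity assumption.

Section 2 recalls earlier work. Section 3 treats facets, and Section 4 treats separation and lists some open problems. Logarithms are to base 2. An integer vector is *primitive* if its entries have greatest common divisor 1. We write $c(S)=\sum_{i\in S}c_i$ and identify sets with their incidence vectors.

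## 2. Literature review

Let $V$ be the vertex set of $K_n$, and let $\delta(S)$ be the incidence vector of the cut with shore $S\subseteq V$. The convex hull of these vectors is the *cut polytope* $\mathrm{CUT}_n$, which is full-dimensional [4]. For $b\in\mathbb R^n$, put $\sigma(b)=b(V)$ and $\gamma(b)=\min\{|z^Tb|:z\in\{\pm1\}^n\}$. For integer $b$, the *gap inequality* is

$$\sum_{i<j}b_ib_jx_{ij}\le\frac{\sigma(b)^2-\gamma(b)^2}{4}.\tag{1}$$

It is valid because its left-hand side at $\delta(S)$ equals

$$\frac{\sigma(b)^2-(\sigma(b)-2b(S))^2}{4}.\tag{2}$$

Scaling $b$ only scales (1), so rational $b$ may be allowed. The inequality is *hypermetric* when $b$ is integral and $\sigma(b)=1$. Replacing $\gamma(b)$ by 0 gives a *psd* inequality. Replacing it by 1, for integer $b$ with $\sigma(b)$ odd, gives a *rounded psd* inequality.

Avis and Grishukhin [3] bounded the encoding length of non-redundant hypermetric inequalities by a polynomial, and Avis [2] studied the complexity of testing related classes. The results closest to ours are the following.

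**Theorem 1** (Galli, Kaparis & Letchford [8]). *Unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$, some gap inequality is not a non-negative combination of rounded psd inequalities, and no polynomial in $n$ bounds $\|b\|_1$ over the non-redundant gap inequalities. Gap separation can be solved in doubly exponential time.*

The growth rate $n^{(1/2+o(1))n}$ is familiar from Håstad's threshold gates [9] and the ill-conditioned matrices of Alon and Vu [1]. It also governs the facet coefficients of general 0/1-polytopes [16]. Lemma 3 below is a simple construction in that tradition, and its use of binary expansions resembles Shah's work on determinants [15]. The additional difficulties here are to obtain a facet of $\mathrm{CUT}_n$, and to keep all subset sums out of a very long interval.

We use two further results.

**Theorem 2** (Iwaniec [12]). *There is an absolute constant $C$ such that, if $g$ has at most $w\ge2$ distinct prime factors, then any $C(w\log w)^2$ consecutive integers include one coprime to $g$.*

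**Theorem 3** (Schläfli; see [6]). *Any $p$ hyperplanes through the origin of $\mathbb R^n$ create at most $2\sum_{i<n}\binom{p-1}{i}$ open cells.*

Finally, the *Exponential Time Hypothesis* (ETH) [10] implies, by the sparsification lemma [11], that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

## 3. On facet-defining gap inequalities

We start with the upper bound, which is a standard determinant argument.

**Lemma 1.** *Let $n\ge3$. If $b$ is primitive and (1) defines a facet, then $1\le\gamma(b)\le\|b\|_\infty\le n^{n/2}$.*

**Proof.** Let $R=\{z\in\{\pm1\}^n:z^Tb=\gamma(b)\}$, and suppose that some $a\neq0$ is orthogonal to $R$. For each $u$, the product $(a^Tz)(u^Tz)$ is an affine function of the cut vector of $z$, and it vanishes on the facet. These functions must therefore be proportional. However, $a^Tz\ne0$ on at least half of the cube, and hence at two linearly independent points. We can choose $u$ so that the product vanishes at either one of them and not at the other, a contradiction.

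So $Zb=\gamma(b)\mathbf 1$ for a nonsingular $\pm1$ matrix $Z$, and $\gamma(b)\neq0$. By Cramer's rule, $b$ is proportional to a non-zero vector of determinants of $\pm1$ matrices. Primitivity and Hadamard's inequality give $\|b\|_\infty\le n^{n/2}$. Choosing signs greedily gives $\gamma(b)\le\|b\|_\infty$. □

For the lower bound we need some terminology. Let $c$ be a real vector indexed by a set $U$.

- A set $S\subseteq U$ is *null* if $c(S)=0$.
- A non-zero $c$ is *rigid* if its null sets span $c^\perp$. Equivalently, any vector that sums to zero on all of them is a multiple of $c$.
- The vector $c$ is *admissible* if no $c(S)$ lies in the open interval $(0,1)$. In that case $b=(1-c(U),c)$ has $\sigma(b)=\gamma(b)=1$.

In the next lemma, $U$ is laid out in an array, some of whose cells may be empty. A set is *short* if it lies in one row or in one column.

**Lemma 2.** *Let $c$ be rational and admissible, with at least two entries equal to 1. Suppose that all rows and columns are null, and that the short null sets span $c^\perp$. Then the gap inequality of $b=(1,c)$ defines a facet.*

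**Proof.** Describe a cut by its shore $y\in\{0,1\}^U$ not containing the first vertex. Affine functions of the cut vector are polynomials of degree at most two in $y$. The slack of (1) is $(c^Ty)(c^Ty-1)$, which is not identically zero on the cube. Let $f$ be a polynomial of degree at most two that vanishes wherever the slack does on the cube. We must show that it is a multiple of the slack there.

Since $f(0)=0$, we can write $f(y)=\ell(y)+F(y,y)$, with $\ell$ linear and $F$ symmetric and bilinear. For disjoint null sets $S,T$,

$$2F(S,T)=f(S\cup T)-f(S)-f(T)=0.\tag{3}$$

For $u\in U$ in row $R$ and column $C$, put $d_u=F(R,C)$. We claim that $F(S,T)=d(S\cap T)$ for all short null sets $S,T$. By (3), we may assume that they intersect. Up to symmetry, there are two cases.

- *$S$ lies in a row $R$ and $T$ in a column $C$.* Then $S\cap T=R\cap C=\{u\}$. The null set $R\setminus S$ misses $C$, and the null set $C\setminus T$ misses $R$. So (3) gives $F(S,T)=F(R,C)=d_u$.
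- *$S$ and $T$ lie in the same row.* Let $T'$ be the union of the columns that meet $T$. Then $T'\setminus T$ is null and misses $S$, so $F(S,T)=F(S,T')$. Applying the first case or (3) to each column of $T'$ gives $F(S,T')=d(S\cap T)$.

By the claim and bilinearity, $F(y,y)=\sum_ud_uy_u^2$ on $c^\perp$. The polynomial $f(y)-\sum_ud_u(y_u^2-y_u)$ is therefore linear on $c^\perp$. It agrees with $f$ on the cube, so it vanishes on the null sets, and hence on all of $c^\perp$. Thus $f(y)=(c^Ty)\lambda(y)$ on the cube, for an affine function $\lambda$. This function vanishes on every set of weight 1.

Let $\lambda_0$ be the linear part of $\lambda$, and take $u\neq u'$ with $c_u=c_{u'}=1$. If a null set $S$ misses $u$, then $\lambda_0(S)=\lambda(S\cup\{u\})-\lambda(\{u\})=0$. If it contains $u$, the same argument for the null set $U\setminus S$ gives $\lambda_0(S)=\lambda_0(U)$. So $\lambda_0(y)=\lambda_0(U)y_u$ on $c^\perp$. Taking $y=\{u\}-\{u'\}$ shows that $\lambda_0(U)=0$. Hence $\lambda$ is a multiple of $c^Ty-1$. □

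Appending an entry $-c(S)$ to a rigid vector keeps it rigid. Doing this twice, we can append any subset sum, and in particular a copy of any entry.

For integers $t\ge1$ and $a\ge3$, define

$$k=2^a-1,\qquad\kappa=2^{(a-2)t},\qquad M=\kappa^{k-1}.$$

**Lemma 3.** *There is a rigid integer vector with $(2t+2)k$ entries, which include $-1,1,\kappa,\dots,\kappa^{k-1}$. Any integer in $[0,M]$ can be appended to it, preserving rigidity and integrality, at a cost of $O(ta)$ entries.*

**Proof.** Let $A$ be the 0/1 matrix of inner products modulo 2 of the $k$ non-zero vectors of $\mathbb F_2^a$. Then $A^2=2^{a-2}(I+\mathbf 1\mathbf 1^T)$, so $A^{2t}w=\kappa w$ whenever the entries of $w$ sum to zero.

Let $w_i=\kappa^{i-1}$ for $i<k$, and choose $w_k$ to make the sum zero. Concatenate the layers $w^j=(-A)^jw$, for $0\le j\le 2t$, and one more layer $-w$. The required entries appear in $w$, $-w$ and $w^{2t}=\kappa w$. The following sets are null:

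- the whole layer $w^0$;
- entry $i$ of $w^{j+1}$, together with the entries of $w^j$ selected by row $i$ of $A$;
- the pairs $\{w^0_i,-w_i\}$, and the pairs $\{w^{2t}_i,-w_{i+1}\}$ for $i\le k-2$.

A vector that sums to zero on these sets is determined by its first layer $w'$. That layer sums to zero and satisfies $w'_{i+1}=\kappa w'_i$ for $i\le k-2$, so it is a multiple of $w$. This proves rigidity.

Any integer in $[0,M]$ has the form $\sum_{0\le j<\log\kappa}2^jE_j$, where each $E_j$ is a subset sum of $1,\kappa,\dots,\kappa^{k-1}$. Evaluate this expression by Horner's rule. Each step appends one copy and one subset sum. □

We now combine several such vectors in an array. Random choices will make the result admissible.

**Lemma 4.** *Fix $t\ge1$ and $r\ge2$, and let $a$ be sufficiently large. For all integers $1\le g<M^r$ and $n\ge(r+9)(2t+2)k$, there is a primitive $b\in\mathbb Z^n$ with $\sigma(b)=\gamma(b)=g$ whose gap inequality defines a facet. For $g=1$, one can also require $\|b\|_\infty\ge M^r$.*

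**Proof.** Implied constants may depend on $t$ and $r$, but not on $g$. Write $g=\sum_{i=0}^{r-1}g_iM^i$ with $0\le g_i<M$. Lemma 3 gives rigid integer vectors $h^0,\dots,h^{r-1}$ of length $(2t+2)k+O(a)$, where $h^i$ has $-1$, $M$ and $g_i$ in distinct positions.

Apply Lemma 3 once more, with $a+2$ in place of $a$, and append $1,2,4,\dots,2^{3a}$. This gives a rigid integer vector $h$ of length $4(2t+2)k+O(a)$. It contains two ones, and the numbers $\beta_j=2^{at(2k+j)}$ for $0\le j<k$. Note that $\beta_0\ge M^2$ and $\beta_{j+1}/\beta_j>k$.

*The array.* Put $q=\lfloor\sqrt k\rfloor$. For $0\le i<r$ and $1\le l\le5q$, let $D_{il}$ be the negative of a subset sum of the $\beta_j$. Let $e$ be an integer with $0\le e<2^{3a}$. These will be chosen later. Set

$$v_0=e+\sum_lD_{0l},\qquad v_i=\sum_lD_{il}\quad(1\le i<r),$$

and define $\alpha\in\mathbb Q^r$ by

$$\sum_{i=0}^{r-1}g_i\alpha_i=v_0,\qquad M\alpha_{i-1}-\alpha_i=v_i\quad(1\le i<r).\tag{4}$$

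Write this system as $P\alpha=v$. Elimination shows that $P$ is nonsingular, that $g\alpha$ is integral, and that $g\alpha_0-e$ does not depend on $e$.

For $0\le i<r$, row $i$ of the array holds $\alpha_ih^i$. A further row, the *hub*, holds $h$, all the $D_{il}$, and the $3r$ *links* $\alpha_i,-M\alpha_i,-g_i\alpha_i$. The hub is the longest row. Place the entries of the other rows in its columns, in such a way that each link shares a column with the corresponding entry $-\alpha_i$, $M\alpha_i$ or $g_i\alpha_i$ of row $i$. Call the entries placed so far *original*.

Add a column that makes every row null, and then a row that makes every column null. The last row is then null too. The array now has $(r+8)(2t+2)k+o(k)$ entries. Pad it to $n-1$ entries with zeros, each in a row and column of its own. Call the resulting vector $c$.

*The short null sets span $c^\perp$.* Let $c'$ sum to zero on all of them. The vector $h$ with the $D_{il}$ appended is rigid, so after subtracting a multiple of $c$ we may assume that $c'$ vanishes on that part of the hub. On the original entries of row $i$, rigidity gives $c'=\alpha_i'h^i$ for some $\alpha'_i$. Each link forms a short null pair with its partner, so the links of $c'$ are $\alpha_i',-M\alpha_i',-g_i\alpha_i'$.

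Each $v_i$ is a sum of entries of $h$ and entries $D_{il}$. Hence each equation in (4) is expressed by a null set in the hub. It follows that $P\alpha'=0$, so $\alpha'=0$. The remaining entries of $c'$ vanish because rows and columns are null.

*Admissibility.* Every subset sum of $c$ is a combination of the $O(k)$ original entries with coefficients in $\{-2,\dots,2\}$. Fix such a coefficient vector $y$, and let $y_{il}$ be the coefficient of $D_{il}$. The combination equals

$$\mu_0+\mu^T\alpha+\sum_{i,l}y_{il}D_{il}=\mu_0+\theta_0e+\sum_{i,l}(\theta_i+y_{il})D_{il}.\tag{5}$$

Here $\mu_0\in\mathbb Z$ and $\mu\in\mathbb Z^r$ do not depend on $D$ or $e$, and $\theta$ solves $P^T\theta=\mu$. If $\theta$ is integral, then (5) is an integer and so lies outside $(0,1)$.

Otherwise, let $\theta'$ be the difference between $\theta$ and a nearest integer vector. Then $P^T\theta'$ is a non-zero integer vector. Each column of $P$ has $\ell_1$-norm at most $2M$, so some $\theta_i$ is at distance at least $1/(2M)$ from $\mathbb Z$. For this $i$, pick $q$ indices $l$ with the same value of $y_{il}$.

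Now choose the subsets that define the $D$'s independently and uniformly at random. Fix $e$, and condition on all the $D$'s except the $q$ just picked. Their sum is $-\sum_jN_j\beta_j$, where the $N_j$ are independent $\mathrm{Bin}(q,1/2)$ variables. Since $q<\beta_{j+1}/\beta_j$, different vectors $(N_j)$ give different multiples of $\beta_0$. The corresponding values of (5) differ by at least $M^2/(2M)>1$, so at most one of them lies in $(0,1)$. Each value of a single $N_j$ has probability at most $q^{-1/2}$. Thus (5) lies in $(0,1)$ with probability at most $q^{-k/2}$.

Summing over $y$ and $e$ gives $5^{O(k)}2^{3a}q^{-k/2}$, which is less than 1 for large $a$. So we can fix the $D_{il}$ in such a way that $c$ is admissible for every $e$.

*Primitivity.* The integer $g$ has $O(ka)$ prime factors, and $k^2a^4=o(2^{3a})$. By Theorem 2, some allowed $e$ makes $g\alpha_0$ coprime to $g$. Then $b=g\cdot(1,c)$ is integral and has both $g$ and $g\alpha_0$ as entries, so it is primitive. It satisfies $\sigma(b)=\gamma(b)=g$, and Lemma 2 shows that it gives a facet.

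For the last assertion, take $g=1$, $e=1$ and all $D_{il}=0$. Then $\alpha_i=M^i$, so $c$ is integral and hence admissible. It has the entry $M\alpha_{r-1}=M^r$. □

Our first main result follows.

**Theorem 4.** *Let $\varepsilon>0$, and let $n$ be sufficiently large. For every integer $g$ with $1\le g\le n^{(1/2-\varepsilon)n}$, there is a primitive $b\in\mathbb Z^n$ with $\gamma(b)=g$ whose gap inequality defines a facet of $\mathrm{CUT}_n$. There is also a hypermetric facet with $\|b\|_\infty\ge n^{(1/2-\varepsilon)n}$.*

**Proof.** Fix $t\ge2$. Take the largest $a$ with $(t+9)(2t+2)k\le n$, and then the largest $r$ with $(r+9)(2t+2)k\le n$. We have $t\le r<3(t+9)$, so only finitely many values of $r$ arise, and Lemma 4 applies for all large $n$. Moreover, $a=\log n-O(1)$ and $n<(r+10)(2t+2)k$. Therefore

$$\log M^r=rt(k-1)(a-2)\ge(1-o(1))\,\frac{t}{t+10}\cdot\frac{t}{2t+2}\,n\log n.$$

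If $t$ is large enough in terms of $\varepsilon$, this exceeds $(1/2-\varepsilon)n\log n$ for all large $n$. □

Together with Lemma 1, this settles the asymptotics.

**Corollary 1.** *Over primitive vectors that give facets of $\mathrm{CUT}_n$, the maxima of $\gamma(b)$ and of $\|b\|_\infty$ are both $n^{(1/2+o(1))n}$. As $g\to\infty$, the least $n$ for which such a vector has gap $g$ is $(2+o(1))\log g/\log\log g$.*

We also obtain a strong, unconditional form of the first two statements of Theorem 1.

**Corollary 2.** *Let $b$ be a vector constructed in Theorem 4, with $g\ge2$. Its gap inequality is not a non-negative combination of rounded psd inequalities and gap inequalities of vectors not proportional to $b$.*

**Proof.** Any non-trivial inequality used in such a combination must be a positive multiple of the facet-defining one. Since $b$ has at least three non-zero entries, the products $b_ib_j$ determine $b$ up to sign. So the inequality used comes from a vector $\lambda b$, with $\lambda$ a non-zero integer. It must then be a rounded psd inequality. But its right-hand side $(\lambda^2\sigma(b)^2-1)/4$ is larger than $\lambda^2(\sigma(b)^2-g^2)/4$. □

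## 4. On the running time of separation

The *separation problem* takes a rational point $x^*$ of encoding length $L$, and asks for a violated gap inequality if there is one. The algorithm in [8] solves a convex quadratic program for every assignment of signs to the numbers $z^Tb$. Most assignments are infeasible, and skipping them gives a singly exponential algorithm, as asked for in [8].

**Theorem 5.** *Gap separation can be solved in time $2^{n^2-n\log n+O(n)}L^{O(1)}$.*

**Proof.** Let $Y$ be the symmetric matrix with unit diagonal and $Y_{ij}=1-2x^*_{ij}$. Then (1) is violated exactly when $b^TYb<\gamma(b)^2$. If $Y$ is not positive semidefinite, a rational $b$ with $b^TYb<0$ can be found in polynomial time.

Otherwise, a violating $b$ has $\gamma(b)>0$. It therefore lies in an open cell of the arrangement of the $2^{n-1}$ hyperplanes $z^Tb=0$. By Theorem 3, there are at most $2^{n^2-n\log n+O(n)}$ cells. List their sign vectors $(s_z)$ by inserting the hyperplanes one at a time, testing each candidate by linear programming.

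For each cell, minimize $b^TYb$ subject to $s_zz^Tb\ge1$ for all $z$. A violated inequality exists if and only if some minimum is below 1, and the minimizer then provides one. Each program has size $2^{O(n)}L$, and can be solved exactly in time polynomial in its size [13]. □

We next show that the exponent is nearly optimal under ETH. The idea is to store a truth assignment in $O(n)$ entries of $b$, with about $n/\log n$ variables in each, and to let subset sums check the clauses.

Consider unknown integers $X_1,\dots,X_m$, and put $X_0=0$. Bits of negative integers are read in two's complement. A *pattern* has six fields: three indices $i_1,i_2,i_3\in\{0,\dots,m\}$, and three pairs $f_1,f_2,f_3\in\{0,\dots,B-1\}\times\{0,1\}$. It *occurs* in $X$ if, for each of its pairs $(j,\beta)$, bit $j$ of $X_{i_1}+X_{i_2}+X_{i_3}$ equals $\beta$. Repetitions are allowed, so a pattern can involve fewer than three numbers or bits.

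Throughout, $\Phi$ is a 3-CNF formula with $N$ clauses, and $N$ is sufficiently large.

**Lemma 5.** *One can compute in polynomial time $m=\Theta(\sqrt{N\log N})$, $B=O(m/\log m)$, and $O(m^2/\log m)$ patterns, with the following properties. If $\Phi$ is satisfiable, some $X\in\{0,\dots,2^B-1\}^m$ avoids all the patterns. If some $X\in\mathbb Z^m$ avoids them all, then $\Phi$ is satisfiable.*

**Proof.** Put $m_0=\lceil\sqrt{N\log N}\rceil$, $B_0=\lceil3N/m_0\rceil$, $m=3m_0$ and $B=3B_0$. Label the variables by distinct pairs $(i,j)$ with $1\le i\le m_0$ and $0\le j<B_0$. For $p=0,1,2$, store copy $p$ of variable $(i,j)$ in bit $pB_0+j$ of $X_{pm_0+i}$.

First include patterns that forbid a 1 in any bit of $X_{pm_0+i}$ below $B$ and outside $[pB_0,(p+1)B_0)$. When these are avoided, numbers belonging to different copies add without carries modulo $2^B$. So one pattern can read a variable from each copy.

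Next forbid any two copies of a variable from differing. Finally, forbid the falsifying assignment of each clause, reading its literals from different copies. There are $O(N)$ patterns in all. □

Given a family $\mathcal Q$ of subsets of a set $U$ of *items*, call its members *cliques*. Call a set *stable* if it meets every clique at most once.

**Lemma 6.** *From these patterns one can compute in polynomial time $U$ and $\mathcal Q$ with $|U|+|\mathcal Q|=\Theta(m)$, a family $\mathcal Z$ of stable sets, items $s,s',\tau,\xi_1,\dots,\xi_m$, and weights $\phi_X\in\mathbb R^U$ depending affinely on $X\in\mathbb R^m$, such that:*

*(a) The item $s$ lies in no member of $\mathcal Q$ or $\mathcal Z$. We have $\phi_X(s)=\phi_X(s')=1$, $\phi_X(\xi_i)=X_i$, $\phi_X(\tau)\in\frac12+\mathbb Z$, and $\phi_X(Z)=0$ for all $Z\in\mathcal Z$.*

*(b) The sets in $\mathcal Z$ and the singletons $\{s\},\{s'\},\{\xi_i\}$ span $\mathbb R^U$.*

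*(c) If $\|X\|_\infty\le2^{m-2}$, then for each $i$ some stable set has weight $X_i-\lfloor X_i\rfloor$.*

*(d) If in addition $X$ is integral, then some stable set has weight in $(0,1)$ if and only if a pattern occurs in $X$. Any such weight equals $1/2$.*

**Proof.** *Selecting a pattern.* Arrange the patterns, with repeats if necessary, in a table with $m$ rows and $O(m/\log m)$ columns. Give the possible values of each field binary names of length $O(\log m)$. Introduce variables for a row $u$, a column $v$, the six fields $i_1,\dots,f_3$, and bits $d_0,\dots,d_m$. Impose two kinds of constraint.

- For each column $v_0$, field $F$, name position $l$ and bit $\beta$: either $v\ne v_0$, or bit $l$ of field $F$ of the pattern in cell $(u,v_0)$ is not $\beta$, or bit $l$ of the variable $F$ is $\beta$.
- For each $p\in\{1,2,3\}$ and each pair $(j,\beta)$: either $f_p\ne(j,\beta)$, or $d_j=\beta$.

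A solution consists of a pattern from the table and bits $d_j$ that agree with it. The domains have total size $O(m)$, and there are $O(m)$ constraints. Each constraint is a disjunction of at most three conditions, each on a single variable.

Create a *selection item* for each variable–value pair and for each constraint–condition pair. The items of one variable, or of one constraint, form a *group*. Let $H$ be the number of groups, and make each group a clique. For each condition, add a clique consisting of its item and the items of all values that violate it. The stable sets of $H$ selection items are then the solutions, together with a choice of one true condition in each constraint.

Give the item $(i_p,i)$ the value $\omega=X_i$. Give $(d_j,1)$ the value $-2^j$ for $j<m$, and give $(d_m,1)$ the value $2^m$. All other selection items have value 0.

Suppose $\|X\|_\infty\le2^{m-2}$. Then every stable set of selection items has $|\omega|<2^{m+1}$. For integral $X$, a stable set of $H$ selection items has $\omega=0$ exactly when $d$ is the two's complement expansion of $X_{i_1}+X_{i_2}+X_{i_3}$. So such a set with $\omega=0$ exists if and only if a pattern occurs.

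*The weights.* Put $\Lambda=2^{m+3}$, and give each selection item the weight $\Lambda+2\omega$. Add the following items:

- for each $w$ in the list $2^0,\dots,2^{2m},-X_1,\dots,-X_m$, a triple of *auxiliary* items with weights $w,w,-w$;
- items $\tau_1,\tau_2,\tau_3$ of weight $\frac12-H\Lambda$, an item $\rho$ of weight $2H\Lambda-1$, and an item $s$ of weight 1.

Let $\xi_i$ be the auxiliary item of weight $X_i$, let $s'$ be one of the auxiliary items of weight $2^0$, and let $\tau=\tau_1$. Make each pair consisting of a $\tau_p$ and an auxiliary item a clique.

The family $\mathcal Z$ contains the two pairs $\{w,-w\}$ in each triple, the sets $\{2^j,2^j,-2^{j+1}\}$, and the three sets $\{\tau_p,\tau_{p'},\rho\}$ with $p\neq p'$. It also contains one set for $\rho$ and one for each selection item. This set consists of the item itself, the items $-2^j$ that cancel the constant term of its weight, and both items $-X_i$ if its weight involves $2X_i$. The constant terms are positive integers below $2^{2m}$, so these sets exist.

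All members of $\mathcal Z$ are stable, and (a) holds. A vector that vanishes on the sets in (b) vanishes successively on the auxiliary items, on $\rho$ and the selection items, and on the $\tau_p$. This proves (b). For (c), take $\xi_i$ together with suitable items $\pm2^j$.

For (d), a stable set of non-integer weight contains one or three of the $\tau_p$, and hence no auxiliary item. Its selection items and $s$ contribute a weight in $[0,(H+1)\Lambda)$. The $\tau_p$ and $\rho$ contribute $\frac12-H\Lambda$, $H\Lambda-\frac12$ or $\frac32-3H\Lambda$. Only the first of these can give a total in $(0,1)$, and that total is then $1/2$. With $j$ selection items, it arises exactly when $(j-H)\Lambda+2\omega$ equals 0 and $s$ is absent, or equals $-1$ and $s$ is present. Parity excludes the second case. Since $|2\omega|<\Lambda$, the first means $j=H$ and $\omega=0$. □

We can now give our second main result.

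**Theorem 6.** *From a 3-CNF formula $\Phi$ with $N$ clauses, one can compute in polynomial time a rational point $x^*\in[0,1]^{\binom n2}$, with $n=\Theta(\sqrt{N\log N})$, that satisfies all psd and rounded psd inequalities, and violates a gap inequality if and only if $\Phi$ is satisfiable.*

**Proof.** Let $V$ consist of $U$, one vertex for each clique, and one further vertex. For a stable set $S$, let $\hat S$ consist of $S$ and the vertices of the cliques that meet $S$. Let $\mathcal H$ consist of $\emptyset$, $\{s\}$, $\{s'\}$, and the sets $Z$ and $Z\cup\{s\}$ for $Z\in\mathcal Z$. All of these are stable, as is $S^*=\{s,s'\}$. Put

$$K=n!,\qquad\Delta=\frac1{10K^2},\qquad W=3+\frac8\Delta,\qquad\eta=\frac1{m4^B},$$

and define the affine combination of cuts

$$x^*=\frac{W\sum_{S\in\mathcal H}\delta(\hat S)+\eta\sum_{i=1}^m\delta(\widehat{\{\xi_i\}})-\delta(\widehat{S^*})}{W|\mathcal H|+m\eta-1}.$$

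Its encoding length is polynomial in $N$.

For $b\in\mathbb R^V$, put $\phi_u=b_u+\sum_{Q\ni u}b_Q$, so that $b(\hat S)=\phi(S)$ for stable $S$. Given $\gamma\geq0$, put $\zeta(S)=\sigma(b)-2\phi(S)$ and $\psi(S)=\zeta(S)^2-\gamma^2$. By (2), the inequality (1), with $\gamma$ in place of $\gamma(b)$, is violated by $x^*$ exactly when

$$W\sum_{S\in\mathcal H}\psi(S)+\eta\sum_i\psi(\{\xi_i\})<\psi(S^*).\tag{6}$$

*Suppose that $\Phi$ is satisfiable.* Take $X\in\{0,\dots,2^B-1\}^m$ avoiding all patterns. Number the cliques $Q_1,Q_2,\dots$, and let $\Gamma$ be a large integer. Set $b_{Q_l}=-\Gamma^l$, choose the $b_u$ so that $\phi=\phi_X$, and choose the last entry so that $\sigma(b)=1$.

Consider a set that omits the last vertex. Let $S$ be its set of items, and let $y_l\in\{0,1\}$ record whether it contains the vertex $Q_l$. Its weight is

$$\phi_X(S)+\sum_l\Gamma^l\,(|S\cap Q_l|-y_l).$$

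For large $\Gamma$, this exceeds 1 in absolute value unless every bracket vanishes. In that case $S$ is stable, and Lemma 6(d) shows that the weight is outside $(0,1)$. Hence $\gamma(b)=1$.

With $\gamma=1$ we have $\psi(S)=4\phi_X(S)(\phi_X(S)-1)$. The left-hand side of (6) is at most $4\eta m4^B=4$, and the right-hand side is 8. So the gap inequality of $b$ is violated.

*Conversely, suppose that (6) holds with $0\le\gamma\le\gamma(b)$.* Then $\psi\geq0$ on all stable sets. Write $\zeta_0,\zeta_1,\zeta_2$ and $\psi_0,\psi_1,\psi_2$ for the values at $\emptyset,\{s\},\{s'\}$. Since $\zeta(S^*)=\zeta_1+\zeta_2-\zeta_0$, the Cauchy–Schwarz inequality gives $\psi(S^*)\le8\gamma^2+3(\psi_0+\psi_1+\psi_2)$. Therefore

$$(W-3)\sum_{S\in\mathcal H}\psi(S)+\eta\sum_i\psi(\{\xi_i\})<8\gamma^2.\tag{7}$$

In particular, $\gamma>0$. So $x^*$ satisfies all psd inequalities, and these imply $0\le x^*_{ij}\le1$.

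Scale $b$ and $\gamma$ so that $\gamma=1$, and negate $b$ if necessary so that $\zeta_0>0$. By (7),

$$1\le|\zeta(S)|<1+\Delta/2\quad(S\in\mathcal H),\qquad|\zeta(\{\xi_i\})|\le3\sqrt m\,2^B.\tag{8}$$

We claim that $\zeta_1,\zeta_2<0$. Put $\epsilon=\sum_{j=0}^2(|\zeta_j|-1)$, so that $\epsilon\le1$ and $2\epsilon\le\psi_0+\psi_1+\psi_2$. If $\zeta_1$ or $\zeta_2$ were positive, then $|\zeta(S^*)|\le1+\epsilon$. This would give $\psi(S^*)\le3\epsilon\le W(\psi_0+\psi_1+\psi_2)$, contrary to (6).

Thus $\phi(s)$ and $\phi(s')$ lie in $[1,1+\Delta/2]$. For $Z\in\mathcal Z$, we must have $\zeta(Z)>0$, since otherwise $\zeta(Z\cup\{s\})\le-3$, contrary to (8). So $|\phi(Z)|\le\Delta$. Also, since $|\zeta|\ge1$ on stable sets and $1\le\sigma(b)<1+\Delta/2$,

$$\phi(S)\notin(\Delta,1)\quad\text{for every stable }S.\tag{9}$$

We use the following consequence of Lemma 6(b) and Cramer's rule. If two weight vectors differ by at most $\Delta'$ on each set listed there, then they differ by at most $|U|\cdot|U|!\,\Delta'\le K\Delta'$ on every subset of $U$.

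Put $X'_i=\phi(\xi_i)$. By (8), $\|X'\|_\infty\le3\sqrt m\,2^B\le2^{m-2}$. The vectors $\phi$ and $\phi_{X'}$ differ by at most $K\Delta$ on every set. By Lemma 6(c) and (9), each $X'_i$ is within $2K\Delta$ of an integer $X_i$, and $\|X\|_\infty\le2^{m-2}$. It follows that

$$|\phi(S)-\phi_X(S)|\le2K^2\Delta=1/5\quad\text{for all }S\subseteq U.\tag{10}$$

If a pattern occurred in $X$, Lemma 6(d) and (10) would give a stable set with $\phi(S)\in[0.3,0.7]$, contradicting (9). So $\Phi$ is satisfiable, by Lemma 5.

Finally, suppose that $x^*$ violates a rounded psd inequality. Then (6) holds with $b$ integral and $\gamma=1\le\gamma(b)$, so no scaling is needed above and $\phi$ is integral. This contradicts (10) for $S=\{\tau\}$. □

Since $n^2/\log n=\Theta(N)$, we obtain the lower bound.

**Corollary 3.** *Under ETH, gap separation cannot be solved in time $2^{o(n^2/\log n)}L^{O(1)}$. This remains true for points known to satisfy all psd and rounded psd inequalities.*

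Three questions remain. The first is whether the logarithmic factor between the exponents in Theorem 5 and Corollary 3 can be removed. The second is whether the largest gap of a facet is $n^{n/2}2^{-O(n)}$. The third is to find the smallest $n$ for which a primitive vector with gap greater than 1 gives a facet, since our construction is only asymptotic. Small cut polytopes are described in [5,7].

## References

[1] N. Alon, V.H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] D. Avis, On the complexity of testing hypermetric, negative type, k-gonal and gap inequalities, in: Discrete and Computational Geometry, LNCS 2866, Springer, 2003.

[3] D. Avis, V.P. Grishukhin, A bound on the k-gonality of facets of the hypermetric cone and related complexity problems, Comput. Geom. 2 (1993) 241–254.

[4] F. Barahona, A.R. Mahjoub, On the cut polytope, Math. Program. 36 (1986) 157–173.

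[5] M. Deza, M. Dutour Sikirić, The hypermetric cone on 8 vertices and some generalizations, arXiv:1503.04554, 2015.

[6] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965) 326–334.

[7] M.M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, 1997.

[8] L. Galli, K. Kaparis, A.N. Letchford, Complexity results for the gap inequalities for the max-cut problem, Oper. Res. Lett. 40 (2012) 149–152.

[9] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[10] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[11] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[12] H. Iwaniec, On the problem of Jacobsthal, Demonstratio Math. 11 (1978) 225–231.

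[13] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

[14] M. Laurent, S. Poljak, Gap inequalities for the cut polytope, European J. Combin. 17 (1996) 233–254.

[15] R. Shah, Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$, arXiv:2006.04701, 2020.

[16] G.M. Ziegler, Lectures on 0/1-polytopes, in: Polytopes – Combinatorics and Computation, Birkhäuser, 2000, pp. 1–41.
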